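# Preferences Match Rewards in Stochastic Contextual Bandits with Symmetric Convex Scores, Large Context Sets and Polylogarithmic Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preference bandits with IID context sets of at most $K$ items. In each round the learner plays up to $q$ items, repetitions allowed, and sees only a Plackett-Luce winner. For every bounded, convex and symmetric class of score functions, we determine the minimax regret up to polylogarithmic factors, provided $K\ge T$ and $q\ge C\log^2T$. With the constant functions included in the class, the rate is $\max_n\min\{Tb_n,\sqrt{nT}\}$, where $b_n$ is the greatest height of $n$ nearly disjoint bumps in the class. Under these conditions, neither larger subsets nor numerical rewards improve the regret by more than polylogarithmic factors. The upper bound holds for every $K$ and involves no covering number or eluder dimension. The algorithm is not computationally efficient.

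We also prove a coarser result that covers single duels ($q=2$) and every bounded class with finite fat-shattering dimension at all scales. The minimax regret per round converges to one of three explicit values, with transitions near $K=T$ and $\log K=T$. These values are the same for duels, subsets and rewards.

## 1 Introduction

Recommender systems, search engines and language-model trainers often learn from choices, because people compare options more readily than they score them. A choice carries less information than a score. It is unchanged when all displayed items improve by the same amount, and it never compares items from different rounds. One would like to know how much this loss costs, and whether showing more items recovers it.

Saha [19] studied this question for linear scores in $\mathbb R^d$ and IID context sets. The rate there is $\tilde\Theta(\sqrt{dT})$, as with numerical rewards, whatever the subset size. That analysis treats a pair of items as a single arm whose feature is the difference of their features. For nonlinear classes, passing to pairs can turn a sublinear bound into a vacuous one (Prop. 2). We show that the conclusion nevertheless extends to the unit ball of any normed space of bounded scores, once contexts are large and subsets have polylogarithmic size. Our contributions are as follows.

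1. For every bounded symmetric convex class containing the constants, every $K$, and $q\ge C\log^2T$, we prove a regret bound $\tilde O(\Phi(T))$, where $\Phi(T)=\max_n\min\{Tb_n,\sqrt{nT}\}$ (Thm. 6). The context distribution is unknown and needs no diversity condition.

2. For $K\ge T$ we prove a matching lower bound, for every subset size and for numerical rewards (Thm. 7). Under the conditions of item 1, preferences and rewards therefore have the same minimax regret up to logarithms (Thm. 8).

3. The main new tool is *advice halving* (Lem. 4). We imagine that the learner has been told the whole instance. We then repeatedly trade half of this advice for a batch of comparisons, until none is left.

4. For every bounded class with finite fat-shattering dimension at all scales, convex or not, and every $q\ge2$, we compute the limiting regret per round in three regimes of $K$ (Thm. 10).

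We do not obtain the sharp rate of item 1 from a single duel per round. That case remains open.

**Related Works.** For general classes, known preference-bandit bounds either grow polynomially with $K$ [20] or multiply an eluder dimension by an estimation complexity [3, 21]. The closest work is by Ben Yahmed, Abeille and Calauzènes [3]. Their bound for duels has leading term $\sqrt{T\cdot\text{eluder dimension}\cdot\text{metric entropy}}$, in line with the corresponding upper bound for rewards. For linear scores this is $d\sqrt T$. We compare the minimax values themselves, class by class, at the price of larger subsets. Reductions from duels to rewards on a fixed arm set appear in [1].

The decision-estimation coefficient [6] gives general upper and lower bounds that differ by an estimation term. For convex classes, [5] makes the two polynomially related. Our bump height is a form of the star number [7, 9]. Some restriction on the contexts is needed: with adaptive contexts, linear classes already have regret $\Omega(K^{1/4}\sqrt{dT})$ for $K\le d$ and long horizons [12].

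We borrow minimax duality from [4] and information-based decoupling from [18]. Conditioning on a random number of coordinates is the "pinning" idea of [14, 15]. The quadrature in Lem. 1 is a norming-set argument [11]. The shortlist in Thm. 10 is related to the maximin volume of [8].

## 2 Preliminaries and Problem Formulation

**Notations.** Throughout, $K,T\ge2$ and $L=\log(16KT)$. The letter $C$ denotes a large absolute constant and $c_0$ a small one; both may change from line to line. We write $a\lesssim b$ if $a\le CL^Cb$. Shannon entropy is $\mathrm{Ent}$ and mutual information is $I$.

### 2.1 Problem Setup

Let $\mathcal D$ be a set of items and $\mathcal F\subseteq[-1,1]^{\mathcal D}$ a known class. An instance consists of an unknown score $f\in\mathcal F$ and an unknown distribution $P$ on *contexts*, which are nonempty subsets of $\mathcal D$ of size at most $K$. To avoid measurability questions, $P$ has finite support of arbitrary size. In round $t$ the learner sees a context $S_t\sim P$, drawn independently.

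**Subsetwise-Preference Feedback Model.** The learner plays a nonempty multiset $\mathcal X_t$ of at most $q$ items of $S_t$. Let $\pi_t(x)$ be the fraction of its slots that hold $x$. The learner observes a winner, which equals $x$ with probability proportional to $\pi_t(x)e^{f(x)}$. Repeated items are allowed, as they are in the duels of [19], and Lem. 1 relies on this.

**Reward Feedback Model.** The learner plays one item $x$, so $\pi_t$ is a point mass. It observes a $\pm1$ reward with mean $f(x)/2$.

**Objective: Regret Minimization.** In both models,
$$R_T=\mathbf E\sum_{t=1}^T\Big(\max_{x\in S_t}f(x)-\sum_x\pi_t(x)f(x)\Big).$$
We write $\mathfrak R^q_T$ and $\mathfrak R^{\rm rew}_T$ for the minimax values.

**Remark 1.** It suffices to prove upper bounds for finite $\mathcal D$, since ours do not depend on $|\mathcal D|$. Indeed, policies form a compact product of simplices, and the regret on each instance is continuous. The finite intersection property then gives one policy for all of $\mathcal D$.

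### 2.2 Stars

In Sec. 3 and 4, *$\mathcal F$ is convex, satisfies $\mathcal F=-\mathcal F$, and contains the constant function $1$.* The last condition is only a normalization for preferences, because replacing $\mathcal F$ by $\mathrm{conv}(\mathcal F\cup\{\pm1\})$ leaves the preference problem unchanged.

An *$(n,h)$-star* consists of items $x_1,\dots,x_n$ and functions $f_1,\dots,f_n\in\mathcal F$ with
$$f_i(x_i)\ge h,\qquad\sum_{j\ne i}f_i(x_j)^2\le h^2/4\qquad(i\le n).$$
Scaling the functions turns it into an $(n,h')$-star with $f_i(x_i)=h'$, for any $0<h'\le h$. Let $b_n$ be the supremum of the heights $h\ge 0$ of $(n,h)$-stars, and put
$$\Phi(T)=\max_{2\le n\le T}\min\{Tb_n,\sqrt{nT}\}.$$

## 3 Subsetwise Feedback: Algorithm and Analysis

### 3.1 From Winners to Score Differences

We use the feedback only through the following primitive.

**Lemma 1 (Probe).** *Suppose the feedback is a reward, or a winner with $q\ge C\log^2T$. For any $x,y\in S_t$, one round that plays only $x$ and $y$ yields a finite-valued variable $Y$ with $|Y|\lesssim1$ and $|\mathbf EY-(f(x)-f(y))|\le1/T$.*

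One might now regard pairs as arms and measure the complexity of the class of differences. The next example shows why this cannot give the rate $\Phi$.

**Proposition 2.** *For every $T$ there is a class with $\Phi(T)=\tilde O(T^{5/6})$ whose difference class $\{(x,y)\mapsto f(x)-f(y)\}$ has a $(T,\frac12)$-star.*

In this example, small variations in the absolute scores across contexts reveal where the large difference lies. Comparisons within a context do not see those variations. Our proof must therefore use the absence of stars in $\mathcal F$ while observing only differences.

### 3.2 Estimating Differences by Advice Halving

In this subsection $\mathcal D$ is finite and *$\mathcal F$ has no $(n,\varepsilon)$-star*, where $n\ge2$ and $\varepsilon\ge1/T$. Fix an *anchor* $y_S\in S$ in every context, and let $\Delta_S=(f(x)-f(y_S))_{x\in S}$.

**Main Idea.** Suppose that $m$ nats of hidden advice would let the learner predict $\Delta_S$. After about $\tau$ probes, the advice changes the predicted differences by only $m/\tau$ in mean square. It can still change absolute scores a great deal. We form shorter advice by recording, on a few other contexts, the absolute score it predicts at the anchor and the item it singles out. If the shorter advice were much less useful, the remaining uncertainty would produce functions in $\mathcal F$ that are large at one item and small at many others. These would form a star.

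**Analysis.** The first lemma extracts such a star. It allows a function to have an arbitrary offset on its own context.

**Lemma 3 (Decoupling).** *Let $\mu$ be a finitely supported measure on triples $(j,\varphi,x)$, where $j$ is a label with an anchor $y_j\in\mathcal D$, $\varphi\in2\mathcal F$ and $x\in\mathcal D$. Integrating over two triples $(j,\varphi,x)$ and $(j',\varphi',x')$, put*
$$\mathrm{Own}=\iint_{j=j'}(\varphi(x')-\varphi(y_j))^2,\qquad \mathrm{Cross}=\iint_{j\ne j'}\big(\varphi(x')^2+\varphi(y_{j'})^2\big).$$
*Then, with $|\mu|$ the total mass,*
$$\int|\varphi(x)-\varphi(y_j)|\,d\mu\le8\varepsilon|\mu|+CL\sqrt{n(\mathrm{Own}+\mathrm{Cross})}.$$

For the second lemma, fix a finitely supported prior on $(P,f)$. Let $\mathcal H$ be the learner's history, including its random choices, and let $S\sim P$ be a fresh test context. *Advice* is a finite-valued random variable $W$ drawn given $(P,f,\mathcal H)$. Its *size* is $\mathrm{Ent}(W\mid\mathcal H)$. The learner knows how $W$ is generated but never sees it.

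Put $p=L$, so that $\|\cdot\|_\infty\le\|\cdot\|_p\le3\|\cdot\|_\infty$ on $\mathbb R^S$, and put $\theta=c_0/L^3$. Fix an estimate $c=c(\mathcal H,S)\in[-2,2]^S$ and a threshold $h\in[1/T,12]$. Define
$$\eta^2=\mathbf E\|\Delta_S-c\|_p^2,\qquad\delta=\min\{1,\eta^2/h^2\},$$
$$V_h(\mathcal H,W)=\mathbf E\big(\|\mathbf E[\Delta_S\mid\mathcal H,W,S]-c\|_p-h\big)_+ .$$
Thus $V_h$ measures how much of the error of $c$ can be located with the advice. The estimate $c$ stays fixed when the history is extended.

**Lemma 4 (Advice Halving).** *Let $\eta^2\ge1/T$, let $\tau_0\le T$ be a positive integer, and let $0<m\le\tau_0$. Suppose that $W$ has size at most $m$, or that $m=\tau_0$. In at most $2\tau_0$ rounds, the learner can reach a history $\mathcal H'$ that admits advice $W'$ of size at most $m/2$ with*
$$V_h(\mathcal H',W')\ge V_h(\mathcal H,W)-\sqrt\delta\,(\theta\eta+\rho),\qquad\rho=CL^C\big(\varepsilon+\sqrt{n/\tau_0}\big).$$
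*If $m\le\delta$, then $W'$ is constant.*

**Theorem 5 (Uniform Estimation of Differences).** *Assume the feedback of Lem. 1. For every $1\le\tau\le T$ there is a randomized procedure $\mathrm{Est}(\tau)$ that uses at most $\tau$ rounds and outputs vectors $c_S\in\mathbb R^S$ for all contexts. On every instance, for a fresh $S\sim P$,*
$$\mathbf E\|\Delta_S-c_S\|_\infty^2\lesssim\varepsilon^2+n/\tau .$$

*Proof (sketch).* Start with $W=(P,f)$ and halve $O(L)$ times. The data alone then locate almost all of the error of $c$. A short step towards the posterior mean reduces $\eta^2$ by a factor $1-1/(4p)$. We iterate, and then remove the prior by the minimax theorem. The complete proof is in Appendix A.5. □

### 3.3 Algorithm: Stagewise Elimination

Let $n\ge2$ be the smallest integer with $b_n<\sqrt{n/T}$, and put $\varepsilon=\sqrt{n/T}$.

**Algorithm 1**

1. Set $A_0(S)=S$ for every context $S$.
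2. For stages $r=1,2,\dots$, until round $T$:
   - Put $\tau_r=2^{r-1}$ and $h_r=\varepsilon T/\tau_r$.
   - For $\tau_r$ rounds, play only within $A_{r-1}(S_t)$ and run $\mathrm{Est}(\tau_r)$ on these reduced contexts.
   - Let $A_r(S)$ consist of the items of $A_{r-1}(S)$ whose estimate is within $h_r$ of the largest.

**Theorem 6 (Regret Bound of Alg. 1).** *For every $K$, with rewards or with winners and $q\ge C\log^2T$, Alg. 1 has $R_T\lesssim\Phi(T)$ on every instance.*

*Proof (sketch).* Dropping the best item costs at most a constant times the squared estimation error divided by $h_r$, which is $\tilde O(\varepsilon)$ per round. Exploring among the survivors costs $\tilde O(h_r)$ per round. See Appendix A.6. □

## 4 Lower Bound and Equivalence with Rewards

A single context made of the items of a star is already hard.

**Theorem 7 (Regret Lower Bound).** *For every $q\ge2$ and $2\le n\le K$, both $\mathfrak R^q_T$ and $\mathfrak R^{\rm rew}_T$ are at least $c_0\min\{Tb_n,\sqrt{nT}\}$.*

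Thm. 6 and 7 together give our main result.

**Theorem 8 (Preferences Match Rewards).** *Let $\mathcal F\subseteq[-1,1]^{\mathcal D}$ be convex and symmetric and contain the constant $1$. If $K\ge T$ and $q\ge C\log^2T$, then both $\mathfrak R^q_T$ and $\mathfrak R^{\rm rew}_T$ lie in the interval*
$$\big[c_0\Phi(T),\ CL^C\Phi(T)\big].$$

The constants do not depend on $\mathcal F$. The condition $K\ge T$ can be replaced by $K\ge n$ for a maximizer $n$ in $\Phi(T)$.

**Corollary 9.** *Let $q\ge C\log^2T$.*

*(a) For linear scores in $\mathbb R^d$ bounded by $1$, $\mathfrak R_T^q\lesssim\sqrt{dT}$ for all $K$ and $T$.*

*(b) For the unit Hölder ball of any order $s>0$ on $[0,1]^d$ and $K\ge T$, $\mathfrak R^q_T=\tilde\Theta(T^{(s+d)/(2s+d)})$, with constants depending on $s$ and $d$.*

The proofs are in Appendix B.

## 5 Analysis for General Score Classes (any $q\ge2$)

We now drop convexity and symmetry, and allow single duels.

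Call $h>0$ a *peak height* of $\mathcal F$ if, for every $n$, there are items $x_1,\dots,x_n$ and functions $f_1,\dots,f_n\in\mathcal F$ with $f_i(x_i)\ge f_i(x_j)+h$ for all $i\ne j$. Call it a *needle height* if, for every $n$ and $\zeta>0$, these can be chosen with all the values $f_i(x_j)$, $i\ne j$, in one interval of length $\zeta$. Let $h_{\rm peak}\ge h_{\rm needle}$ be the suprema, taken to be $0$ if there is no such height.

**Theorem 10 (Three Regimes).** *Fix $\mathcal F\subseteq[-1,1]^{\mathcal D}$ with finite fat-shattering dimension at every scale. Let $K\ge2$ and $q\ge2$ depend on $T$, and let $\mathfrak R_T$ be either $\mathfrak R^q_T$ or $\mathfrak R^{\rm rew}_T$. Then*
$$\lim_{T\to\infty}\frac{\mathfrak R_T}{T}=\begin{cases}0&\text{if }K\log^2T=o(T),\\ h_{\rm needle}&\text{if }K/T\to\infty\text{ and }\log K\le T^{1-a}\text{ for a fixed }a>0,\\ h_{\rm peak}&\text{if }(\log K)/T\to\infty.\end{cases}$$

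Both transitions occur. Indicators of single integers have $h_{\rm needle}=h_{\rm peak}=1$. The single-peaked scores $f_i(j)=-1,1,0$ for $j<i$, $j=i$, $j>i$ have $h_{\rm needle}=0$ and $h_{\rm peak}=1$.

*Proof (sketch).* In the first two regimes, a short exploration phase makes each individual difference predictable. A large remaining regret would then exhibit needles. In the third regime, the absence of higher peaks gives every context a random shortlist of bounded size. See Appendix C. □

## 6 Conclusion and Future Scopes

For bounded symmetric convex classes and large IID contexts, absolute scores improve the minimax regret by at most logarithmic factors over winners of polylogarithmic multisets. For general classes of finite fat-shattering dimension, single duels attain the same limiting regret per round as rewards in the three regimes above.

The main remaining question is whether Thm. 8 holds for $q=2$. It would also be useful to have sharp rates for small $K$, smaller logarithmic factors, and an efficient version of $\mathrm{Est}$.

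# Supplementary

## A Appendix for Sec. 3

### A.1 Proof of Lem. 1

If $x=y$, return $0$. With rewards, play $x$ or $y$ by a fair coin and return $4$ or $-4$ times the reward, respectively.

For winners, let $s=\tanh((f(x)-f(y))/2)$, so $|s|<0.77$. Put
$$G(\alpha)=\frac{2s}{1+(2\alpha-1)s},\qquad\text{so that}\qquad\int_0^1G=f(x)-f(y).$$
If a fraction $\alpha$ of the slots hold $x$ and the rest hold $y$, then $x$ wins with probability $\alpha+\alpha(1-\alpha)G(\alpha)$. By the geometric series, $G$ is within $1/(3T)$ on $[0,1]$ of a polynomial of degree $r=\lceil C\log T\rceil$.

Let $q_0=4r^2$ and $\alpha_i=i/q_0$ for $0<i<q_0$. Markov's inequality [16] states that $\|Q'\|_\infty\le2r^2\|Q\|_\infty$ on $[0,1]$ for polynomials of degree at most $r$. Hence $\|Q\|_\infty\le2\max_i|Q(\alpha_i)|$. By Hahn-Banach there are weights with $\|w\|_1\le2$ and $\int_0^1Q=\sum_iw_iQ(\alpha_i)$ for all such $Q$.

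Draw $i$ with probability $|w_i|/\|w\|_1$. Play $i$ copies of $x$ and $q_0-i$ copies of $y$, and return
$$Y=\|w\|_1\,\mathrm{sign}(w_i)\,\frac{\mathbf 1(x\text{ wins})-\alpha_i}{\alpha_i(1-\alpha_i)}.$$
Then $|Y|\le2q_0$, and $\mathbf EY=\sum_iw_iG(\alpha_i)$ is within $1/T$ of $\int_0^1G$. □

### A.2 Proof of Prop. 2

Let $H_0$ be the all-ones vector and let $H_1,\dots,H_T$ be independent uniform vectors in $\{\pm1\}^T$. With positive probability, every $J\subseteq[T]$ of size $n\ge2$ contains an index $j$ such that
$$\Big|\sum_{k\in J}H_{ik}H_{jk}\Big|\le C\sqrt{n\log T}\qquad\text{for all }i\in\{0,\dots,T\}\setminus\{j\}.\tag{1}$$
Otherwise each $j\in J$ has a violating partner, and these pairs contain a forest with at least $n/2$ edges. The coordinatewise products along a forest are independent uniform sign vectors. Hoeffding's inequality and a union bound over $n$ and the at most $(T+1)^{2n}$ choices prove the claim.

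Fix such vectors and let $\beta=T^{-1/6}/2$. On items $x_k,y_k$, $k\in[T]$, define
$$f_i(y_k)=\beta H_{ik},\qquad f_i(x_k)=\beta H_{ik}+\tfrac12\mathbf 1(i=k).$$
Let $\mathcal F=\mathrm{conv}\{\pm1,\pm f_1,\dots,\pm f_T\}$. The pairs $(x_k,y_k)$ form a $(T,\frac12)$-star for the differences.

Now take a star of height $h$ in $\mathcal F$ with at least four items. After discarding at most half, it has $n\ge2$ items, all $x$'s or all $y$'s. Each of its functions exceeds its other values by at least $h/2$. If the items are $y$'s, this gives $h\le4\beta$.

If the items are $(x_k)_{k\in J}$, choose $j$ as in (1). Write its function as $f=a_0+\sum_ia_if_i$ with $\|a\|_1\le1$. Some $k\in J\setminus\{j\}$ has $|a_k|\le1/(n-1)$, so $a_j\ge h-4\beta-1/(n-1)$. By Cauchy-Schwarz and (1),
$$\sqrt n\ge\sum_{k\in J\setminus\{j\}}H_{jk}f(x_k)\ge\beta a_j(n-1)-C\sqrt{n\log T}.$$
Thus $b_n\le C(\beta+\beta^{-1}\sqrt{\log T/n})$ for all $n$. It follows that $\Phi(T)=\tilde O(\beta T+T^{3/4}\beta^{-1/2})=\tilde O(T^{5/6})$. □

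### A.3 Proof of Lem. 3

Write $\Lambda=\mathrm{Own}+\mathrm{Cross}$. We show that, for $\gamma\ge8\varepsilon$,
$$\gamma\,\mu\{|\varphi(x)-\varphi(y_j)|\ge\gamma\}\le\sqrt{2048\,n\Lambda}.\tag{2}$$
Integrating the tail over $\gamma\le4$ then proves the lemma.

Restricting $\mu$ to the set in (2) only decreases $\Lambda$, and (2) is homogeneous in $\mu$. So assume that $\mu$ is a probability measure on that set.

Draw $(j,\varphi,x)\sim\mu$, and independently draw a second function $\chi$ from $\mu(\cdot\mid j)$. Condition on $|\chi(y_j)|\ge|\varphi(y_j)|$, which has probability at least $1/2$. Define a function $\psi\in4\mathcal F$ and an item $z$ as follows.

- If $|\chi(x)-\chi(y_j)|\le\gamma/2$, put $\psi=\varphi-\frac{\varphi(y_j)}{\chi(y_j)}\chi$, with $0/0=0$, and $z=x$. Here $\psi(y_j)=0$.
- Otherwise put $\psi=\varphi$, and choose $z\in\{x,y_j\}$ to maximize $|\varphi(z)|$.

In both cases $|\psi(z)|\ge\gamma/2$.

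Let $z'$ come from an independent repetition, with label $j'$ and item $x'$. We bound $\min\{\psi(z')^2,\gamma^2\}$ in three situations.

- If $j\ne j'$, it is at most $2(\varphi(x')^2+\varphi(y_{j'})^2+\chi(x')^2+\chi(y_{j'})^2)$.
- If $j=j'$ and $\psi$ is of the first kind, it is at most $2(\varphi(x')-\varphi(y_j))^2+2(\chi(x')-\chi(y_j))^2$.
- If $j=j'$ and $\psi$ is of the second kind, it is at most $\gamma^2\le4(\chi(x)-\chi(y_j))^2$.

Without the conditioning, these contribute at most $4\,\mathrm{Cross}$, $4\,\mathrm{Own}$ and $4\,\mathrm{Own}$ to the expectation. The last bound uses that $\chi$ and $x$ are independent given $j$. The two conditionings cost a factor $4$, so
$$\mathbf E\min\{\psi(z')^2,\gamma^2\}\le32\Lambda.$$

Take $2n$ independent copies $(\psi_i,z_i)$. Call $i$ good if $\sum_{k\ne i}\min\{\psi_i(z_k)^2,\gamma^2\}\le\gamma^2/16$. If $\Lambda\le\gamma^2/(2048n)$, each index is good with probability at least $1/2$, so some outcome has $n$ good indices. The truncation is inactive for a good index. Hence the functions $\pm\psi_i/4$ form an $(n,\gamma/8)$-star, a contradiction. □

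### A.4 Proof of Lem. 4

Note that $\delta\ge1/(144T)$.

**Step 1: Marks.** Let $g_S=\mathbf E[\Delta_S\mid\mathcal H,W,S]$. If $\|g_S-c\|_p>h$, let $u$ be a dual unit vector with $\langle u,g_S-c\rangle=\|g_S-c\|_p$. Otherwise let $u=0$. Then $\|u\|_1\le3$ and
$$V_h(\mathcal H,W)=\mathbf E\big[\langle u,\Delta_S-c\rangle-h\mathbf 1(u\ne0)\big].$$

Using fresh randomness, give $S$ the *mark* $U=(\mathrm{sign}\,u_x,x)$ with probability $|u_x|/3$, and $U=\bot$ otherwise. The inequalities of Jensen and Markov give $\Pr(U\ne\bot)\le\delta$. Hence $\mathrm{Ent}(U)\le C\delta L$.

For the pair $(\mathcal H',W')$ constructed below, let $\mathcal G=(\mathcal H',W',S)$ and $\varphi=\mathbf E[f\mid\mathcal G,U]-\mathbf E[f\mid\mathcal G]$. Testing the norm in $V_h(\mathcal H',W')$ against the same $u$ gives
$$V_h(\mathcal H,W)-V_h(\mathcal H',W')\le\mathbf E\langle u,\Delta_S-\mathbf E[\Delta_S\mid\mathcal G]\rangle\le3\,\mathbf E\big[\mathbf 1(U\ne\bot)\,|\varphi(x_U)-\varphi(y_S)|\big],\tag{3}$$
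where $x_U$ is the marked item.

**Step 2: The procedure and the new advice.** Define a probing run with histories $\mathcal H_0=\mathcal H,\mathcal H_1,\dots$ as follows. Let
$$r_t(S)=\Pr(U\ne\bot\mid\mathcal H_t,S).$$
Let $\nu_t(\cdot\mid S)$ be the law of $x_U$ given $\mathcal H_t$, $S$ and $U\ne\bot$, chosen arbitrarily if $r_t(S)=0$. On the next context $S'$, draw $x\sim\nu_t(\cdot\mid S')$ and probe $(x,y_{S'})$. The learner can compute these laws from the prior. Marks are always defined from the original $(\mathcal H,W)$.

Put
$$\tau_1=c_0\theta^2\tau_0/L,\qquad N=\big\lceil\min\{m/(C_1\delta L),\ \tau_1\}\big\rceil,$$
with $C_1$ a large constant. The learner draws $t$ uniformly from $\{0,\dots,\tau_0-1\}$ and $J$ uniformly from the integers in $(N/2,N]$. It performs $t$ rounds of the run. It then records $N-1$ further contexts and ignores their feedback.

List these contexts and the test context as $S_1,\dots,S_N$, with $S_J=S$. Given $(P,f,W,\mathcal H_t,J)$, they are IID. For each $j$, write $y_j=y_{S_j}$, $r^j=r_t(S_j)$ and $\nu^j=\nu_t(\cdot\mid S_j)$, and define:

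- a mark $U_j$ as in Step 1, with $U_J=U$;
- a coin $B_j\sim\mathrm{Ber}(r^j)$, tossed independently;
- the level $a_j=\mathbf E[f(y_j)\mid W,\mathcal H_t,S_j]$, and its rounding $\tilde a_j$ to a multiple of $1/T$;
- the record $Z_j=(U_j,B_j\tilde a_j)$.

Let $\mathcal H'$ consist of $t$, $J$, $\mathcal H_t$ and $(S_j,B_j)_{j\ne J}$. Let $W'=(Z_1,\dots,Z_{J-1})$. Neither uses the test context. The size of $W'$ is at most $(N-1)C\delta L\le m/2$. If $m\le\delta$, then $N=1$ and $W'$ is constant.

**Step 3: Three estimates.** Let $\mathcal A=(t,\mathcal H_t,S_1,\dots,S_N)$ and $\bar f=\mathbf E[f\mid W,\mathcal A]$.

*(a) The advice changes differences little.* We claim
$$v:=\mathbf E\sum_x\nu^1(x)\,\mathrm{Var}\big(\bar f(x)-\bar f(y_1)\mid\mathcal A\big)\lesssim m/\tau_0+T^{-2}.\tag{4}$$
This is trivial if $m=\tau_0$. Otherwise regard $S_2,\dots,S_N$ as extra draws from $P$, and regard $S_1$ as the context of round $t+1$ of the run, with probed item $x$ and outcome $Y$. By the chain rule, the quantities $I(W;Y\mid\mathcal H_t,S_1,\dots,S_N,x)$ sum over $t$ to at most $m$. By Pinsker's inequality, each controls the conditional variance of $\mathbf E[Y\mid W,\mathcal A,x]$, up to a factor $2\max|Y|^2$. This conditional mean is within $1/T$ of $\bar f(x)-\bar f(y_1)$, which proves (4).

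*(b) The recorded levels are accurate.* We claim
$$w:=\mathbf E\big[r^1(\bar f(y_1)-a_1)^2\big]\lesssim\delta N/\tau_0.\tag{5}$$
This time regard $S_1$ as an extra draw, and regard $S_2,\dots,S_N$ as the contexts of rounds $t+1,\dots,t+N-1$ of a continued run. Let $M_s=\mathbf E[f(y_1)\mid W,\mathcal H_s,S_1]$. Then $\bar f(y_1)-a_1$ is a conditional expectation of $M_{t+N-1}-M_t$. With $r_s^*=\max_{i\le s}r_i(S_1)$, orthogonality of martingale increments gives
$$\tau_0w\le N\sum_s\mathbf E\big[r^*_{s-1}(M_s-M_{s-1})^2\big]\le N\,\mathbf E\sup_sr^*_s .$$
For the second inequality, expand $r^*_{s-1}$ into its increments and use that the remaining variance of $M$ is always at most $1$.

In the filtration $(\mathcal H_s,S_1)$, the process $r_s(S_1)$ is a $[0,1]$-valued martingale with mean at most $\delta$. Doob's inequality gives $\mathbf E\sup_sr^*_s\le\delta(1+\log(1/\delta))$, which proves (5).

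*(c) The design covers the marks.* Call $U_j$ *bad* if $U_j\ne\bot$ and its realized value is more than four times as likely given $\mathcal A$ as given $(t,\mathcal H_t,S_j)$. Call it *good* if it is neither bad nor $\bot$.

For $\alpha>4\alpha'$ we have $\alpha\log(\alpha/\alpha')-\alpha+\alpha'\ge\alpha/3$. Therefore
$$\Pr(U_1\text{ bad})\le3\,I(U_1;S_2,\dots,S_N\mid t,\mathcal H_t,S_1).$$
Under the coupling in (b), the information for a fixed $t$ is at most $\mathrm{Ent}(U_1\mid\mathcal H_t,S_1)-\mathrm{Ent}(U_1\mid\mathcal H_{t+N-1},S_1)$. Averaging over $t$ gives
$$\Pr(U_1\text{ bad})\le C\delta L(N-1)/\tau_0\le Cc_0\theta^2\delta.$$
Also $\mathbf E\|\Delta_S-\mathbf E[\Delta_S\mid\mathcal G]\|_\infty^2\le4\eta^2$. By Jensen and Cauchy-Schwarz, bad marks contribute at most $\theta\eta\sqrt\delta$ to (3), provided the constant in $\tau_1$ is small.

**Step 4: Decoupling the good marks.** Let $\mathcal B=(\mathcal A,J,B_1,\dots,B_N)$. For $j\le J$, let $Z_{-j}=(Z_i)_{i\le J,\,i\ne j}$ and
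$$\varphi_j=\mathbf E[f\mid\mathcal B,Z_{-j},U_j]-\mathbf E[f\mid\mathcal B,Z_{-j}]\in2\mathcal F.$$
We use two facts.

- Given $(W,\mathcal A)$, the coins and records are independent of $f$. So $f$ may be replaced by $\bar f$ in this definition.
- Given $(\mathcal A,J)$, the coin $B_j$ is independent of $f$, $W$, all marks and all other coins. So $\varphi_j$ does not depend on $B_j$, and $\varphi_J=\varphi$.

Given $\mathcal B$, define the measure
$$\mu=\sum_{j\le J}\frac{B_j}{r^j}\Pr\big((j,\varphi_j,x_{U_j})\in\cdot\,,\ U_j\text{ good}\mid\mathcal B\big),$$
omitting terms with $r^j=0$. The factors $B_j/r^j$ average to one. By symmetry in $j\le J$, good marks contribute at most
$$\frac6N\,\mathbf E\int|\varphi(x)-\varphi(y_j)|\,d\mu\tag{6}$$
to (3). Moreover $\mathbf E|\mu|\le N\delta$. By the definition of a good mark, the $(j,x)$-marginal of $\mu$ is at most $4B_j\nu^j(x)$.

This marginal bound gives
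$$\mathbf E\,\mathrm{Own}\le4N\,\mathbf E\Big[\mathbf 1(U_J\ne\bot)\sum_x\nu^J(x)(\varphi_J(x)-\varphi_J(y_J))^2\Big]\le CN\min\{\delta,v\}.$$
Here we used that $\varphi_J$ is a difference of nested conditional expectations of $\bar f$, both of which condition on $\mathcal A$.

In the same way,
$$\mathbf E\,\mathrm{Cross}\le4N^2\,\mathbf E\Big[\mathbf 1(J\ge2)\,B_1\sum_x\nu^1(x)\big(\varphi_J(x)^2+\varphi_J(y_1)^2\big)\Big].$$
Consider the martingale $\mathbf E[\bar f\mid\mathcal A,B_1,\dots,B_N,Z_1,\dots,Z_i]$, $i\ge1$. At each item, the conditional second moment of $\varphi_J$ is at most that of its $J$-th increment. The index $J$ is uniform over at least $N/2$ values. Summing the increments therefore gives
$$\mathbf E\,\mathrm{Cross}\le8N\,\mathbf E\Big[B_1\sum_x\nu^1(x)\big(\mathrm{Var}(\bar f(x)\mid\mathcal B,Z_1)+\mathrm{Var}(\bar f(y_1)\mid\mathcal B,Z_1)\big)\Big].$$
This is at most $16N\delta$. When $B_1=1$, the record $Z_1$ reveals $a_1$ to within $1/T$. Splitting $\bar f(x)$ into $\bar f(x)-\bar f(y_1)$ and $\bar f(y_1)$ shows that it is also at most $CN(v+w+T^{-2})$.

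**Step 5: Conclusion.** By Lem. 3, Jensen's inequality, (4) and (5), the quantity (6) is
$$\lesssim\varepsilon\delta+\sqrt{\frac nN\min\Big\{\delta,\ \frac m{\tau_0}+\frac{\delta N}{\tau_0}+\frac1{T^2}\Big\}}.$$
If $N\ge\tau_1$, use the first entry of the minimum. Otherwise $N\ge m/(C_1\delta L)$, and we use the second entry together with $T^{-2}\le144\delta/\tau_0$. In both cases the bound is $\lesssim\sqrt\delta(\varepsilon+\sqrt{n/\tau_0})$. Adding the bad marks completes the proof. □

### A.5 Proof of Thm. 5

Restrict the outputs to multiples of $1/T$ in $[-2,2]$, which changes errors by at most $1/T$. There are then finitely many deterministic probing procedures. By the minimax theorem, it suffices to prove the bound on average under each finitely supported prior.

Let $\tau_0=\lfloor\tau/(CL^7)\rfloor$. If $\tau_0=0$, the claim is trivial. Start with $c=0$. We show how to improve any estimate with $\eta\ge CL^3\rho$, where $\rho\ge T^{-1/2}$ is as in Lem. 4.

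Let $e=\Delta_S-c$, so $\|e\|_p\le12$. For a random vector $z$, write $\Psi_h(z)=\mathbf E(\|z\|_p-h)_+$. Let $h_i=(1+\theta)^i/T$ range over the $O(L/\theta)$ such values in $[1/T,12]$.

For each $h_i$ in turn, start with $W=(P,f)$ and $m=\tau_0$, for which $V_{h_i}=\Psi_{h_i}(e)$. Apply Lem. 4 repeatedly, halving $m$, until the advice is constant. This takes $O(L)$ applications.

Let $\bar e$ be the conditional mean of $e$ given $S$ and the final history. Further data can only increase $V_h$, by Jensen's inequality. Hence, for every $i$,
$$\Psi_{h_i}(\bar e)\ge\Psi_{h_i}(e)-CL\,\frac{\eta}{h_i}(\theta\eta+\rho).$$
We have $\mathbf E\|z\|_p^2=2\int_0^\infty\Psi_h(z)\,dh$, and $\Psi_h$ decreases in $h$. Upper and lower Riemann sums give
$$\eta^2\le\frac{2\eta}T+(1+\theta)\,\mathbf E\|\bar e\|_p^2+CL^2\eta(\theta\eta+\rho).$$
Put $\lambda=1/(2p)$. By the choice of $\theta$ and the assumption on $\eta$, we obtain $\mathbf E\|\bar e\|_p^2\ge(1-\lambda/4)\eta^2$.

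For $p\ge2$, the smoothness inequality of [2] states that
$$\|a+b\|_p^2+\|a-b\|_p^2\le2\|a\|_p^2+2(p-1)\|b\|_p^2.$$
Jensen's inequality gives $\mathbf E\|e+\lambda\bar e\|_p^2\ge(1+\lambda)^2\mathbf E\|\bar e\|_p^2$. Combining the two,
$$\mathbf E\|e-\lambda\bar e\|_p^2\le2\eta^2-(1+\lambda)\mathbf E\|\bar e\|_p^2\le(1-\lambda/2)\eta^2.$$
Replace $c$ by $c+\lambda\bar e$, which still lies in $[-2,2]^S$.

After $O(L^2)$ improvements we have $\eta\le CL^3\rho$. The total number of rounds is $O(L^2\cdot L^4\cdot L\cdot\tau_0)\le\tau$. □

### A.6 Proof of Thm. 6

Since $b_n\le1$, we have $n\le T+1$. By construction there is no $(n,\varepsilon)$-star.

Let $e_r$ be the sup-norm error of stage $r$ on $A_{r-1}(S)$, for a fresh $S$. Given the earlier stages, the reduced contexts are IID. So Thm. 5 gives $\mathbf Ee_r^2\lesssim\varepsilon^2T/\tau_r=\varepsilon h_r$.

The best item of $A_{r-1}(S)$ is dropped only if $2e_r>h_r$, and the item with the largest estimate always survives. Therefore
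$$\max_{A_{r-1}(S)}f-\max_{A_r(S)}f\le2e_r\mathbf 1(2e_r>h_r)\le4e_r^2/h_r.$$
Every survivor is within $h_r+2e_r\le2h_r+e_r^2/h_r$ of $\max_{A_{r-1}(S)}f$. Thus a round of stage $r+1$ has expected regret $\lesssim r\varepsilon+h_r$. Summing over the $O(\log T)$ stages gives $R_T\lesssim\varepsilon T=\sqrt{nT}$.

If $n>2$, minimality of $n$ gives $\Phi(T)\ge\sqrt{(n-1)T}$, and we are done.

If $n=2$, then $\Phi(T)\ge Tb_2$. Whenever $f(x)>f(y)$, the functions $(f-f(y))/2$ and $(f(x)-f)/2$ form a star of height $(f(x)-f(y))/2$. So every policy has regret at most $2Tb_2$. □

## B Appendix for Sec. 4

For any scores $f,f'$ with values in $[-1,1]$, one round with composition $\pi$ satisfies
$$\mathrm{KL}(f\,\|\,f')\le C\sum_x\pi(x)(f(x)-f'(x))^2.\tag{7}$$
For rewards this is the usual Bernoulli bound. For winners, let $u=f'-f$ and take expectations over the winner under $f$, whose law is at most $e^2\pi$. The divergence is then $\log\mathbf Ee^u-\mathbf Eu\le\mathbf E(e^u-1-u)\le2\mathbf Eu^2$.

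### B.1 Proof of Thm. 7

We use the standard change of measure [13]. Assume $b_n>0$. Take a star with $f_i(x_i)=h:=\min\{b_n/2,c_0\sqrt{n/T}\}$.

More than half of the indices $j$ satisfy $\sum_{i\ne j}f_i(x_j)^2\le h^2/2$. Keep these $n'\ge2$ indices, and offer their items in every round.

By (7) and the chain rule, the divergence from the transcript under $f=0$ to the transcript under $f_i$ averages, over $i$, to at most $CTh^2/n'\le1/8$. By Pinsker's inequality, the expected fraction of play on $x_i$ under $f_i$ averages to at most $1/n'+1/4\le3/4$. Every other item costs at least $h/2$. So some $f_i$ has regret at least $hT/8$. □

### B.2 Proof of Cor. 9

A normalized star has value matrix $hI_n+E$ with $\|E\|_F\le h\sqrt n/2$. For $n=2k$, its Frobenius distance from every matrix of rank $k$ is at least $h\sqrt k(1-1/\sqrt2)$.

(a) Apply Thm. 6 to the affine functions bounded by $1$ on $\mathcal D$. They span dimension at most $d+1$, so $b_n=0$ for $n\ge2(d+1)$.

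(b) Disjoint smooth bumps give $b_n=\Omega(n^{-s/d})$. Conversely, let $k$ be the dimension of the polynomials of degree less than $s$. Among any $n\ge2k$ points, some $2k$ lie in a cube of side $O(n^{-1/d})$. On that cube every score is within $O(n^{-s/d})$ of such a polynomial. The rank bound gives $b_n=O(n^{-s/d})$. Now apply Thm. 8. □

## C Appendix for Sec. 5: Proof of Thm. 10

**Lower bounds.** Offer the $K$ items of a needle or peak configuration of height $h$ in every round, and choose the index $i$ of the score uniformly.

For needles, compare with a constant score in the common interval. By (7), the average divergence is at most $CT(1/K+\zeta^2)$. Take $\zeta=1/T$. When $K/T\to\infty$, Pinsker's inequality shows that the fraction of play on $x_i$ tends to $0$.

For peaks, (7) bounds the information about $i$ by $CT$. Fano's inequality, applied to a uniformly chosen round and slot, bounds the fraction of play on $x_i$ by $(CT+1)/\log K$.

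In both cases the regret per round is at least $h-o(1)$.

**Exploration in the first two regimes.** By Remark 1 and the minimax theorem, we may work under a finitely supported prior. All estimates below are uniform in the prior.

We use the following consequence of [17, Thm. 4.4]. If the fat-shattering dimension is finite at every scale, then for all $\eta,a>0$, the restriction of $\mathcal F$ to any $M\ge2$ items has a sup-norm $\eta$-cover of size $\mathcal N(M)$, with $\log\mathcal N(M)=O(\log^{1+a}M)$. The constant depends only on $\mathcal F$, $\eta$ and $a$.

Fix a small $\eta>0$ and put $m=\lceil\eta T\rceil$. In both regimes, $\log\mathcal N(2mK)=o(T)$.

First observe $m$ contexts. Consider the event that two members of $\mathcal F$ agree within $2\eta$ on all observed items, yet differ by more than $6\eta$ somewhere on a fresh context with probability above $\eta$. Its probability is at most $2\mathcal N(2mK)^22^{-\eta m/2}=o(1)$. This follows by double sampling [10]: on $2m$ contexts, replace both functions by cover elements. These differ by more than $4\eta$ on at least $\eta m/2$ contexts, all of which must fall in the second half.

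Let $W$ be the cover cell of $f$ on the observed items. Then $\mathrm{Ent}(W)\le\log\mathcal N(mK)$. A fixed representative of the cell predicts $\Delta_S$ with expected sup-norm error at most $C\eta+o(1)$.

A duel of $x$ against $y_S$, or the reward probe of Lem. 1, has mean $z(x)=\psi(\Delta_S(x))$, where $\psi$ is the sigmoid or the identity. Both are bi-Lipschitz on $[-2,2]$. Let
$$z_W=\mathbf E[z\mid W,\mathcal H,S],\qquad\bar z=\mathbf E[z\mid\mathcal H,S].$$
For a uniformly random number of rounds below $m$, query the item that maximizes $\mathrm{Var}(z_W(x)\mid\mathcal H,S)$. Then freeze $\mathcal H$ and play $\hat x=\arg\max\bar z$ in all remaining rounds.

Exploration costs $O(\eta T)$. The prediction bound above, the chain rule and Pinsker's inequality give
$$\mathbf E\|z-z_W\|_\infty\le C\eta+o(1),\qquad\mathbf E\max_x\mathrm{Var}(z_W(x)\mid\mathcal H,S)\le C\,\mathrm{Ent}(W)/m.\tag{8}$$

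**First regime.** Here $K\,\mathrm{Ent}(W)/m\to0$. Summing the variances in (8) over items gives $\mathbf E\|z-\bar z\|_\infty\le C\eta+o(1)$. So the regret per round is at most $C\eta+o(1)$, and we let $\eta\to0$.

**Second regime.** Let $c=\psi^{-1}(\bar z)$ and
$$\kappa=\max_x\mathbf E\big[|\Delta_S(x)-c(x)|\mid\mathcal H,S\big].$$
By (8), $\mathbf E\kappa\le C\eta+o(1)$.

We claim that for every $\xi>0$ there is $\kappa_0>0$, depending only on $\mathcal F$ and $\xi$, such that $\kappa\le\kappa_0$ forces the posterior regret of $\hat x$ to be at most $h_{\rm needle}+2\xi$. Markov's inequality then finishes the proof, on letting $\eta\to0$ and afterwards $\xi\to0$.

Suppose the claim fails. Fix $n$ and $0<\zeta\le\xi/4$, and take a counterexample with $\kappa$ as small as we wish. Let $x_f$ be a best item of $S$ under $f$. The event $f(x_f)-f(\hat x)>h_{\rm needle}+\xi$ has posterior probability at least $\xi/2$.

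By pigeonhole, this event has a sub-event $A$ of probability at least $c_0\xi\zeta^2$ on which each of $f(y_S)$ and $c(x_f)$ lies in a fixed interval of length $\zeta$. Draw $f_1,\dots,f_n$ independently from the posterior given $A$, and put $x_i=x_{f_i}$.

For $x=\hat x$, or $x=x_j$ with $j\ne i$, the inequality
$$|f_i(x)-f_i(y_S)-c(x)|\le\zeta$$
fails with probability at most $\kappa/(\zeta\Pr(A))$. For small $\kappa$, some outcome satisfies all these inequalities. In that outcome the off-diagonal values lie in an interval of length $4\zeta$. Since $\hat x$ maximizes $c$,
$$f_i(x_j)\le f_i(\hat x)+2\zeta\le f_i(x_i)-h_{\rm needle}-\xi/2\qquad(j\ne i).$$
Thus $h_{\rm needle}+\xi/2$ is a needle height, a contradiction.

**Third regime.** Fix $\xi\in(0,1)$, and choose $n$ such that there is no peak configuration with $n$ items and height $h=h_{\rm peak}+\xi$. Say that $x\in S$ is *adequate* for $f$ if $f(x)>\max_Sf-h$.

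Every context has a distribution on its items that, for each $f\in\mathcal F$, gives the adequate items mass at least $1/n^2$. Otherwise the minimax theorem gives a distribution on $\mathcal F$ under which each item is adequate with probability below $1/n^2$. Then $n$ independent scores and their best items form a peak configuration of height $h$ with positive probability.

Replace each context by $\lceil n^2\log(1/\xi)\rceil$ independent draws from its distribution. This loses at most $h+2\xi$ per round in expectation, and it produces IID contexts of bounded size. The first regime applies to them. Letting $\xi\to0$ completes the proof. □
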